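\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bE}{\bar{\mathcal{E}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\title{Recovering Feedback and Hidden Causes from High Dimensional Data}
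\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trace method decides whether $X$ causes $Y$ or $Y$ causes $X$ by assuming that the matrices of a high-dimensional linear model are oriented independently. We show that independent orientation determines the entire causal graph. We consider linear Gaussian systems on arbitrary directed graphs, with feedback loops and hidden variables, whose coefficient matrices and noise covariances are independently rotated. For generic spectra, the true graph is the unique smallest graph that reproduces the limiting traces of the observed covariance. The only exceptions are graphs in which a hidden part can be merged into one noise term, and these cannot be recovered by any method. Two observed variables thus reveal whether they act on each other, how strongly in each direction, and how many hidden confounders and mediators connect them. For graphs of bounded size, finitely many polynomial trace conditions suffice, and they can be tested with $n^{1-\eps}$ samples in dimension $n$.
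\end{abstract}

\section{Introduction}

Many methods for causal inference choose between two explanations of a dependence: $X$ causes $Y$, or $Y$ causes $X$. In applications neither need be right. The variables may act on each other, they may share causes that nobody measured, and an effect may pass through several unmeasured stages. For Gaussian data each of these explanations can fit any nonsingular covariance, so a further assumption is needed to separate them.

The \emph{trace method} of \citet{janzing} supplies such an assumption for the two-way choice. Suppose that $Y=AX+E$ with $X\in\R^n$ and $Y\in\R^m$, and that the covariance $\Sigma_{XX}$ is rotated uniformly at random relative to $A$. Writing $\tau_n=\Tr/n$, we then have
\begin{equation}\label{eq:trace}
\tau_m(A\Sigma_{XX}A^\top)\approx\tau_m(AA^\top)\,\tau_n(\Sigma_{XX}).
\end{equation}
In the absence of noise, the corresponding relation typically fails for the regression of $X$ on $Y$. \citet{zsch} extended the method to samples smaller than the dimension and showed that a noiseless confounder violates \eqref{eq:trace} in both directions. \citet{js} used related spectral ideas to estimate the strength of confounding for a scalar target. \citet{jambulapati} sharpened the concentration bound behind \eqref{eq:trace} and introduced two further devices, traces of higher powers and ridge regularization.

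These works leave open what has happened when both directions are rejected. \citet{zsch} met this situation on climate data and named confounding and feedback as possible reasons. Conversely, \eqref{eq:trace} holds whether the influence of $X$ on $Y$ is direct or passes through a hidden chain. How much of the causal structure do the traces contain?

We show that they generically contain all of it. Our statistic combines the two devices of \citet{jambulapati}. For two observed variables with joint covariance $\Sigma$, it is the \emph{ridge potential}
\[
F_n(z_X,z_Y)=\frac1n\log\det\left(I+\begin{pmatrix}z_XI&0\\0&z_YI\end{pmatrix}\Sigma\right).
\]
Its first derivatives are ridge-regularized traces, with a separate ridge parameter $1/z_X$ or $1/z_Y$ for each variable. Its Taylor coefficients are sums of traces of products of covariance blocks.

Our first result (Theorem~\ref{thm:main}) concerns systems on any directed graph, cyclic or not, in which any subset of the nodes is observed. If the spectra are generic, then the limit of $F_n$ determines the graph, including its hidden nodes and the direction of every arrow. It also determines the strength of every arrow, up to the units of the hidden variables, and the full singular value distribution of every arrow between observed variables. The theorem needs one condition on the graph, and Proposition~\ref{prop:reduce} shows that this condition is necessary. Our second result (Theorem~\ref{thm:finite}) recovers the graph from a sample whose size is sublinear in the dimension.

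For comparison, different cyclic graphs on scalar Gaussian variables can define the same model \citep{amendola}. Non-Gaussian noise helps with cycles \citep{lacerda} and with hidden variables \citep{hoyer,adams}. Even in those models a hidden variable with one child, such as a mediator, cannot be detected. Here two observed variables suffice for a hidden network of any size.

The proof represents the limit of $F_n$ as the energy of a nonlinear flow on the causal graph. The law of each edge is a form of the rectangular $R$-transform of \citet{bg}, and we derive it by the integration by parts of \citet{pv}. Variational formulas with one term per layer are known for chains of rotationally invariant layers \citep{gabrie}. The new part is the solution of the inverse problem. Changing one spectrum adds to the energy, to first order, an arbitrary function of the flow through one edge. Abel's elimination method, as used in web geometry \citep{pp}, then forces a competing model to contain a matching edge. The interactions among two and three such changes show how the edges are connected. The argument that orients them is modeled on the use of modules for comparability graphs by \citet{gallai}.

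Section~\ref{sec:main} states and proves the identifiability theorem. Section~\ref{sec:finite} gives the estimator and its guarantee. Section~\ref{sec:ex} treats examples with two observed variables.

\section{Trace Method for Causal Graphs}\label{sec:main}

\subsection{Identifiability Result}

A \emph{graph} $G$ is a finite directed graph on a set $V$, with a set $O\subseteq V$ of observed nodes. Self-loops and repeated arrows are excluded, but two opposite arrows are allowed. We require every hidden node to have a directed path to $O$, since other nodes do not affect the observations. Isomorphisms must fix each observed node. The set $\cE$ of \emph{edges} consists of the arrows, written $ji$ for $j\to i$, and one \emph{noise edge} $0i$ for each node $i$. The tail and head of $e$ are denoted $e^-$ and $e^+$.

\begin{definition}[Linear causal system]\label{def:model}
Fix ratios $d_i>0$. For each $n$, node $i$ carries a vector $X_i$ of dimension $\lceil d_in\rceil$, and
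\[
X_i=\sum_{j\to i}A_{ji}X_j+E_i .
\]
Given the matrices, the noises $E_i\sim N(0,N_i)$ are independent. The matrices are drawn once and satisfy the following conditions.
\begin{enumerate}
\item They are independent. The law of $A_{ji}$ is invariant under left and right multiplication by orthogonal matrices, and the law of $N_i$ is invariant under orthogonal conjugation.
\item The norms $\|N_i\|$ are bounded and $\|A_{ji}\|\le\kappa_{ji}$. The fixed matrix $(\kappa_{ji})$, which is zero off the arrows, has spectral radius less than one. The last requirement is automatic for acyclic graphs.
\item Put mass $1/n$ on each squared singular value of $A_{ji}$ for $e=ji$, and on each eigenvalue of $N_i$ for $e=0i$. This measure converges in probability to a deterministic measure $\mu_e$. Its moments are denoted $m_{e,r}$, and $m_{e,1}>0$.
\end{enumerate}
The \emph{gain} of an arrow is $a_{ji}=m_{ji,1}/d_j$, and that of a noise edge is $a_{0i}=m_{0i,1}$.
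\end{definition}

For the graph $X\to Y$ this is the model of \citet{jambulapati} in proportional dimensions, with the extra assumption that the noise is Gaussian and its covariance is rotated too.

Let $\bA$ have $(i,j)$ block $A_{ji}$ and let $\bN=\bigoplus_iN_i$. The covariance of all the variables is $\Sigma=(I-\bA)^{-1}\bN(I-\bA)^{-\top}$. For $z=(z_o)_{o\in O}$, let $Z$ be the diagonal matrix equal to $z_oI$ on block $o$ and to zero on the hidden blocks. The function
\begin{equation}\label{eq:Fn}
F_n(z)=\frac1n\log\det(I+Z\Sigma)=\sum_{r\ge1}\frac{(-1)^{r-1}}{rn}\Tr\big((Z\Sigma)^r\big)
\end{equation}
depends only on the observed covariance. By Proposition~\ref{prop:limit} below, its coefficients converge in probability. We call the limiting power series $F$ the \emph{ridge potential} of the system.

\begin{definition}[Generic system]
A system is \emph{generic} if the moments $m_{e,r}$, for $e\in\cE$ and $r\ge1$, are algebraically independent over the field $\Q(d)$ generated by the ratios $d_i$.
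\end{definition}

This excludes countably many algebraic hypersurfaces. It therefore holds almost surely under any prior for which every finite set of moments has a joint density. For example, take any spectra and mix into each an arbitrarily small fraction of $\sum_{r\ge1}2^{-r}\delta_{\xi_r}$, with all the points $\xi_r$ independent and uniform on an interval. Section~\ref{sec:finite} replaces the countably many hypersurfaces by a single one.

\begin{definition}[Reduced graph]\label{def:reduced}
A graph is \emph{reducible} if it has a node $p$ and a set $S\subseteq V$, closed under taking parents, such that $S\setminus\{p\}$ is nonempty and consists of hidden nodes whose children all lie in $S\cup\{p\}$. Otherwise it is \emph{reduced}.
\end{definition}

Such a set $S$ is a private source of noise for $p$. Graphs without hidden nodes are reduced. So are hidden chains between observed variables and hidden common causes of them.

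\begin{theorem}\label{thm:main}
Consider a generic system on a reduced graph $G$. Consider also any system, on any graph $G'$, with the same observed nodes and ratios and the same ridge potential. Then $|\cE'|\ge|\cE|$. If $|\cE'|=|\cE|$, then there is an isomorphism from $G$ to $G'$ under which the following hold, once the hidden variables of the second system are multiplied by suitable constants.
\begin{enumerate}
\item[(i)] Corresponding edges have the same gain.
\item[(ii)] We have $d_i'=d_i$ for every hidden node with a parent and at least two children.
\item[(iii)] We have $\mu_e'=\mu_e$ whenever the nodes of $e$ have the same ratios in both systems. This includes every edge that involves only observed nodes.
\end{enumerate}
In particular, two generic systems on reduced graphs have the same ridge potential only if their graphs are isomorphic.
\end{theorem}

The last sentence follows by letting $G$ be the graph with more edges. The proof of the rest occupies the remainder of this section.

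\subsection{Network Equations for the Ridge Potential}

To an arrow $e=ji$ we attach the unique series $\Theta_e(t)=\sum_{r\ge1}c_{e,r}t^r$ with
\begin{equation}\label{eq:law}
\Theta_e=\int\frac{yx}{1+yx}\,\dd\mu_e(x),\qquad y=\frac{t}{(d_j-\Theta_e)(1-\Theta_e/d_i)}.
\end{equation}
For a noise edge $e=0i$ we use the same formula without the factor $d_j-\Theta_e$. In both cases $c_{e,1}=a_e$. Moreover, $c_{e,r}$ is a nonzero multiple of $m_{e,r}$ plus a polynomial in the lower moments, with coefficients in $\Q(d)$. So the $c_{e,r}$ and the moments determine each other, and a system is generic exactly when the $c_{e,r}$ are algebraically independent over $\Q(d)$.

To a node $i$ we attach the series $\Theta_i=t+\cdots$ with $\Theta_i(1-\Theta_i/d_i)=t$. To each $o\in O$ we attach an \emph{observation edge} $o\infty$, with $\Theta_{o\infty}=t$. Let $\bE$ be $\cE$ together with the observation edges. Every node is the tail of some edge in $\bE$.

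Each node has two unknowns $s_i,g_i\in\C[[z]]$, with $g_i(0)=0$. For $l\in\bE\cup V$ define $u_l$ and the \emph{flow} $\theta_l$ by
\[
u_{ji}=s_jg_i,\qquad u_{0i}=g_i,\qquad u_{o\infty}=s_oz_o,\qquad u_i=s_ig_i,\qquad \theta_l=\Theta_l(u_l).
\]
The \emph{network equations} say that flow is conserved:
\begin{equation}\label{eq:net}
\sum_{e^+=i}\theta_e=\theta_i=\sum_{e^-=i}\theta_e\qquad(i\in V).
\end{equation}
Let $a$ be the $V\times V$ matrix of arrow gains, and put
\[
\Gamma=(I-a)^{-1},\qquad \bar s_j=\sum_{i\in V}a_{0i}\Gamma_{ij},\qquad \bar g_i=\sum_{o\in O}\Gamma_{io}z_o .
\]

It is convenient to allow complex parameters. A \emph{formal system} consists of a graph, nonzero numbers $d_i\in\C$ and series $\Theta_e\in t\C[[t]]$, such that $I-a$ is invertible and all $a_e$, $\bar s_j$ and $\bar g_i$ are nonzero. Genericity is defined through the $c_{e,r}$. A linear causal system gives a formal system, because $0<a_{ji}\le\kappa_{ji}^2$ on the arrows and hence $\Gamma=\sum_{r\ge0}a^r$.

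Cancel the factor $g_i$ from the first equality in \eqref{eq:net} and the factor $s_i$ from the second. The resulting equations have a unique solution. Indeed, in each degree the second determines $g$ and then the first determines $s$, by inverting $I-a$ and its transpose. The leading terms are $\bar s$ and $\bar g$.

Put $\eta_l=1$ for edges and $\eta_l=-1$ for nodes. Let $b_l=(\one_{l^-},\one_{l^+})\in\C^V\oplus\C^V$, where $\one_i$ is a coordinate vector, $\one_0=\one_\infty=0$, and $i^-=i^+=i$ for a node. Then \eqref{eq:net} reads $\sum_l\eta_l\theta_lb_l=0$. Write $D=t\,\dd/\dd t$, and define $\Phi_l\in t\C[[t]]$ by $D\Phi_l=\Theta_l$. The \emph{potential} of the formal system is
\begin{equation}\label{eq:pot}
F=\sum_{l\in\bE\cup V}\eta_l\Phi_l(u_l).
\end{equation}
By \eqref{eq:net} this expression is stationary in $s$ and $g$. Hence $\partial F/\partial z_o=s_o$, and $F(0)=0$. The coefficients of $F$ up to degree $K$ are rational functions, over $\Q$, of the ratios and the moments of order at most $K$.

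\begin{proposition}\label{prop:limit}
Condition on the spectra of the matrices, and suppose that the empirical gains are at least half of their limits. Let $F^{(n)}$ be the potential \eqref{eq:pot} built from the empirical moments. Then every coefficient of $F_n-F^{(n)}$ is $O(1/n)$ in $L^2$. In particular, the ridge potential exists and equals \eqref{eq:pot}.
\end{proposition}

\begin{proof}
Put
\[
L=\begin{pmatrix}Z&(I-\bA)^\top\\ I-\bA&-\bN\end{pmatrix},\qquad J=L^{-1}.
\]
Condition 2 of Definition~\ref{def:model} bounds $(I-\bA)^{-1}$. So $J$ is bounded at $z=0$, where its lower right block vanishes. It is therefore bounded and analytic on a polydisc independent of $n$, and its upper left block is $\Sigma(I+Z\Sigma)^{-1}$. We write $\approx$ for equality up to $O(1/n)$ in operator norm, uniformly on the polydisc, which we shrink when needed. By Cauchy's estimates, $\approx$ passes to each Taylor coefficient.

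Node $i$ has a block $v_i$ in the upper half and a block $w_i$ in the lower half. Apart from $Z$, the matrix $L$ is a sum of symmetric \emph{pieces}. An arrow $ji$ joins $v_j$ to $w_i$ by $-A_{ji}$, a noise edge acts on $w_i$ by $-N_i$, and a node joins $v_i$ to $w_i$ by the identity. Conjugate each $w_i$ by an independent Haar orthogonal matrix. The pieces are then independent, and the law of each is invariant under conjugation by block diagonal orthogonal matrices.

For a block $p$ let $\langle\,\cdot\,\rangle_p$ denote $1/n$ times the expected trace of the $(p,p)$ block. In this proof we set
\[
s_i=\langle J\rangle_{v_i},\qquad g_i=-\langle J\rangle_{w_i}/d_i,\qquad
\theta_e=\langle B_eJ\rangle_{w_{e^+}},\qquad \theta_i=d_i-\langle B_iJ\rangle_{w_i},
\]
where $B_l$ is the piece of $l$, and $\theta_{o\infty}=z_os_o$. Since $J$ is symmetric, a piece $B$ joining two blocks has the same value of $\langle BJ\rangle_p$ on both. Taking block traces in $LJ=I$ gives \eqref{eq:net} up to $O(1/n)$. We next show that $\theta_l\approx\Theta_l(u_l)$.

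The normalized traces above are $O(n^{-1/2})$-Lipschitz in each Haar matrix, for the Frobenius norm. A $\lambda$-Lipschitz function on $SO(n)$ has variance $O(\lambda^2/n)$ \citep[Theorem 5.2.7]{hdp}. Multiplying a Haar matrix by a reflection changes $L$ by a matrix of bounded rank, and so changes these traces by $O(1/n)$. By the Efron--Stein inequality their variances are $O(n^{-2})$. By invariance, their laws do not change if we condition on one piece.

Fix a piece $B$ and a block $p$ that it touches, with projection $\Pi$. Let $L_0=L-B$ and $\bar J=\E[J\mid B]$. For coordinates $\alpha,\beta$ in $p$ let $\Xi=\one_\alpha\one_\beta^\top-\one_\beta\one_\alpha^\top$. The invariance of $L_0$ gives $\E[J(\Xi L_0-L_0\Xi)J\mid B]=0$. Taking row $\alpha$ and summing over $\alpha$ yields
\[
\E\big[\Tr(\Pi J)\,\Pi L_0J-\Tr(\Pi JL_0)\,\Pi J\mid B\big]=\E\big[\Pi J\Pi L_0J-\Pi L_0J\Pi J\mid B\big].
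\]
The right side is bounded. Dividing by $n$ and using $L_0J=I-BJ$ and the variance bound, we get
\begin{equation}\label{eq:sd}
\langle J\rangle_p\,\Pi(I-B\bar J)\approx\big(d_p-\langle BJ\rangle_p\big)\,\Pi\bar J,
\end{equation}
where $d_p$ is the ratio of the block.

For an arrow $e=ji$, write $A=A_{ji}$, $v=v_j$, $w=w_i$ and $\Lambda=-A^\top\bar J_{wv}$, so that $\Tr\Lambda=n\theta_e$. The $(v,v)$ and $(w,v)$ blocks of \eqref{eq:sd} are
\[
s_j(I-\Lambda)\approx(d_j-\theta_e)\bar J_{vv},\qquad -d_ig_iA\bar J_{vv}\approx(d_i-\theta_e)\bar J_{wv}.
\]
Together they give
\begin{equation}\label{eq:arrow}
(d_j-\theta_e)(1-\theta_e/d_i)\,\Lambda\approx u_eA^\top A(I-\Lambda).
\end{equation}
For a noise edge, $\Lambda=-N_i\bar J_{ww}$ satisfies $(1-\theta_e/d_i)\Lambda\approx u_eN_i(I-\Lambda)$ in the same way. For a node, multiply the $(w_i,v_i)$ block of \eqref{eq:sd} by the transposed Haar matrix and take the trace. This gives $\theta_i(1-\theta_i/d_i)\approx u_i$.

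At $z=0$ we have $g=0$, and the noise flows vanish. For an arrow, \eqref{eq:arrow} then gives $(d_j-\theta_e)(d_i-\theta_e)\theta_e\approx0$. This holds uniformly when $\bA$ is replaced by $t\bA$ with $0\le t\le1$, and $\theta_e=0$ at $t=0$. By continuity in $t$, $\theta_e(0)\approx0$. Thus all flows and all $u_l$ are small on a small polydisc. Solving for $\Lambda$ and taking the trace gives \eqref{eq:law}, for the empirical measure, up to $O(1/n)$. The small solutions of these scalar equations are stable, so $\theta_l\approx\Theta_l(u_l)$ for all $l$.

It remains to cancel $s_i$ and $g_i$. Since $\E\bN$ is bounded below by a positive multiple of $I$, so is $\E\Sigma$. Hence $s_i(0)$ is bounded below and $s_i$ can be cancelled. The linear part of the resulting equation shows that the linear part of $g_i$ is $\bar g_i+O(1/n)$, and $\bar g_i$ has a coefficient bounded below. As $g_i(0)=0$, we can cancel $g_i$ degree by degree. The recursion that solves the network equations now shows that each coefficient of $s$ is within $O(1/n)$ of that of the exact solution. Finally, $\partial F_n/\partial z_o=\frac1n\Tr J_{v_ov_o}$ has mean $s_o$ and variance $O(n^{-2})$.
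\end{proof}

The next proposition shows that Theorem~\ref{thm:main} covers every graph that could be recovered.

\begin{proposition}\label{prop:reduce}
For every system on a reducible graph there is a system on a smaller reduced graph whose observed covariance has the same law for every $n$.
\end{proposition}

\begin{proof}
Take $S$ and $p$ from Definition~\ref{def:reduced}. Form the subsystem on $S\cup\{p\}$ with the noises of these nodes and the arrows from $S$ to $S\cup\{p\}$. Let $\tilde E_p$ be the value of $X_p$ in this subsystem. Deleting $S\setminus\{p\}$ and replacing $E_p$ by $\tilde E_p$ leaves the remaining variables unchanged. The covariance of $\tilde E_p$ is bounded, orthogonally invariant and independent of the remaining matrices. Its spectrum converges, with positive first moment, by Proposition~\ref{prop:limit} applied to the subsystem with $O=\{p\}$. Repeat until the graph is reduced.
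\end{proof}

\subsection{Response to a Change in One Spectrum}

Let $\F$ be the fraction field of $\C[[z]]$. Two series $u,v$ with zero constant terms and nonzero linear parts are \emph{independent} if their gradients are linearly independent over $\F$. If they are dependent, then taking $u$ as a coordinate shows that $v=\psi(u)$ for a series $\psi$ with nonzero linear term. If they are independent, then a Laurent series in $u$ equals a Laurent series in $v$ only when both are constant, as one sees by differentiating.

The first tool is Abel's classical elimination argument.

\begin{lemma}\label{lem:abel}
Let $u$ be independent of each of $v_1,\dots,v_q$. Then the series $h\in\C[[t]]$ with $h(u)\in\C[[v_1]]+\dots+\C[[v_q]]$ form a finite-dimensional space.
\end{lemma}

\begin{proof}
Choose vector fields $\partial_l$ with coefficients in $\F$ such that $\partial_lv_l=0$ and $\partial_lu=1$. The relation $h(u)=\sum_lf_l(v_l)$ has the form
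\[
\sum_{r\le N}\alpha_rh^{(r)}(u)=\sum_{l,r}\beta_{lr}f_l^{(r)}(v_l),\qquad\alpha_N\ne0,
\]
with finitely many coefficients in $\F$ that do not depend on $h$ or the $f_l$. Take the largest $l$ that occurs, divide by a nonzero $\beta_{lr}$, and apply $\partial_l$. The result has the same form with $N+1$ in place of $N$. It has fewer terms involving $f_l$ and none with a larger index. After finitely many steps the right side is zero. Any $N+1$ solutions $h$ of the final equation have zero Wronskian, so they are linearly dependent over $\C$.
\end{proof}

A competing model need not depend smoothly on the true parameters, so we differentiate algebraically. A derivation $\delta$ of the field $\C$ acts on power series coefficientwise, and extends to $\F$. It obeys the chain rule $\delta(f(u))=(\delta f)(u)+(Df)(u)\,\delta\log u$, where $\delta\log u$ means $\delta u/u$. If $\delta$ kills all the $d_i$, stationarity in \eqref{eq:pot} gives
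\begin{equation}\label{eq:env}
\delta F=\sum_{e\in\cE}(\delta\Phi_e)(u_e).
\end{equation}

We call $\delta$ a \emph{probe at $k\in\cE$ with profile $h\ne0$} if $\delta\Theta_k=h$ and $\delta$ kills all the $d_i$ and all $\Theta_e$ with $e\ne k$. For an observation edge $k=o\infty$, the probe is $\delta=z_o\,\partial/\partial z_o$, with profile $h=t$.

A generic system has probes with every profile. To construct them, extend the $c_{e,r}$ to a transcendence basis of $\C$ over $\Q(d)$. For $k\in\cE$ and $h\in t\C[[t]]$, let $\delta_{k,h}$ be the unique derivation over $\Q(d)$ that sends each $c_{k,r}$ to the $r$th coefficient of $h$ and kills the rest of the basis. It depends linearly on $h$.

Define
\[
H=\sum_l\eta_l(D\Theta_l)(u_l)\,b_lb_l^\top,\qquad R_{ef}=-b_e^\top H^{-1}b_f,\qquad
R_{efk}=\sum_l\eta_l(D^2\Theta_l)(u_l)\,R_{el}R_{fl}R_{kl},
\]
where $l$ ranges over $\bE\cup V$. We extract leading terms by substituting $\eps z$ for $z$ and expanding in $\eps$. They involve the $V\times V$ matrices
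\[
W=\operatorname{diag}(\bar s)(I-a)\operatorname{diag}(\bar g),\qquad \omega=W^{-1},\qquad \omega_{ij}=\frac{\Gamma_{ij}}{\bar g_i\bar s_j}.
\]
For $e,f\in\bE$ put $P_{ef}=\omega_{e^+f^-}$, with $P_{ef}=0$ if $e^+=\infty$ or $f^-=0$. Thus $P_{ef}$ measures the directed walks that lead from $e$ to $f$. Let $M=P+P^\top$ and $Q=P-P^\top$.

\begin{lemma}\label{lem:response}
In every formal system $H$ is invertible. A probe at $k$ with profile $h$ satisfies, for $e,f\ne k$,
\begin{equation}\label{eq:resp}
\delta\log u_e=h(u_k)R_{ek},\qquad
\delta R_{ef}=(Dh)(u_k)R_{ek}R_{fk}+h(u_k)R_{efk}.
\end{equation}
Moreover $R_{ef}=\eps^{-1}M_{ef}+O(1)$, and
\begin{equation}\label{eq:third}
R_{efk}=-\frac{1}{2\eps^2}\sum_{\mathrm{cyc}}\big(M_{ek}M_{fk}+Q_{ek}Q_{fk}\big)+O(\eps^{-1}),
\end{equation}
where the sum is over the cyclic permutations of $(e,f,k)$.
\end{lemma}

\begin{proof}
The series $\theta_l$, $(D\Theta_l)(u_l)$ and $(D^2\Theta_l)(u_l)$ have the same linear part $\bar\theta_l$. By \eqref{eq:net}, the diagonal of $H$ vanishes to first order, so
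\[
-H=\eps\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}+O(\eps^2).
\]
Hence $H$ is invertible, and
\begin{equation}\label{eq:lead}
-H^{-1}b_k=\eps^{-1}(\sigma^k,\gamma^k)+O(1),\qquad \sigma^k=\omega^\top\one_{k^+},\quad\gamma^k=\omega\one_{k^-}.
\end{equation}
This gives the leading term of $R_{ef}$. Applying the probe to $\sum_l\eta_l\theta_lb_l=0$ gives
\begin{equation}\label{eq:vec}
(\delta\log s,\delta\log g)=-h(u_k)H^{-1}b_k,
\end{equation}
and with it the first formula in \eqref{eq:resp}. The second follows from $\delta(-H^{-1})=H^{-1}(\delta H)H^{-1}$ and
\[
\delta H=(Dh)(u_k)\,b_kb_k^\top+h(u_k)\sum_l\eta_l(D^2\Theta_l)(u_l)R_{kl}\,b_lb_l^\top .
\]

The coefficient of $\eps^{-2}$ in $R_{efk}$ is
\[
\sum_l\eta_l\bar\theta_l\prod_{x\in\{e,f,k\}}(\sigma^x_{l^-}+\gamma^x_{l^+}),\qquad \sigma^x_0=\gamma^x_\infty=0 .
\]
The terms with three factors $\sigma$, or three factors $\gamma$, cancel by \eqref{eq:net}. Since $W\gamma^k=\one_{k^-}$ and $W^\top\sigma^k=\one_{k^+}$, the remaining terms are
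\[
-\sum_{j,i}W_{ji}\sigma^e_j\sigma^f_j\gamma^k_i=-P_{ek}P_{fk},\qquad
-\sum_{j,i}W_{ji}\sigma^k_j\gamma^e_i\gamma^f_i=-P_{ke}P_{kf}
\]
and their cyclic permutations. Substituting $P=(M+Q)/2$ gives \eqref{eq:third}.
\end{proof}

In a generic system, every principal minor of $\Gamma$ is nonzero, because it is a rational function of the gains that equals one at $a=0$. The same then holds for $\omega$. Also $\Gamma_{ij}\ne0$ exactly when $i$ is an ancestor of $j$, counting $j$ as its own ancestor.

\begin{lemma}\label{lem:free}
In a generic formal system, let $V_1,V_2\subseteq V$. Choose a probe at the noise edge of each $j\in V_1$, and a probe at one edge of $\bE$ leaving each $i\in V_2$. If fixed coefficients $\alpha_j,\beta_i\in\F$ satisfy
\[
\sum_{j\in V_1}\alpha_j\,\delta\log s_j+\sum_{i\in V_2}\beta_i\,\delta\log g_i=0
\]
for all these probes, then they are all zero.
\end{lemma}

\begin{proof}
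Divide each equation by $h(u_k)$, and use \eqref{eq:vec} and \eqref{eq:lead}. Since $\gamma^k=0$ for a noise edge, the leading term of the coefficient matrix is block triangular. Its diagonal blocks are principal submatrices of $\omega$ and $\omega^\top$, which are invertible.
\end{proof}

The next lemma is where Definition~\ref{def:reduced} enters. A set $\cS\subseteq\cE$ is a \emph{module} of $M$ if $M_{ek}=M_{fk}$ for all $e,f\in\cS$ and $k\in\bE\setminus\cS$. Modules of $Q$ are defined in the same way.

\begin{lemma}\label{lem:module}
In a generic formal system on a reduced graph, every module of $M$ or of $Q$ has at most one element.
\end{lemma}

\begin{proof}
Let $\cS$ be a module with at least two elements. For one choice of sign,
\begin{equation}\label{eq:module}
P_{ek}\pm P_{ke}=P_{fk}\pm P_{kf}\qquad(e,f\in\cS,\ k\notin\cS).
\end{equation}
Call a node an \emph{exit} if it is the head of an edge in $\cS$ and the tail of an edge outside $\cS$. If $P_{ek}=P_{fk}$ for all $e,f\in\cS$ and $k\notin\cS$, there is at most one exit. Indeed, for two exits $i,i'$ the rows $i,i'$ of $\omega$ would agree on the columns $i,i'$, and a principal minor would vanish.

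Suppose first that all edges of $\cS$ have the same tail. Then $P_{ke}=P_{kf}$, so $P_{ek}=P_{fk}$. But the heads of these edges are distinct, and each is an exit. This is a contradiction.

So $\cS$ has at least two different tails. Let $e\in\cS$ be an arrow with tail $j$, and choose $f\in\cS$ with another tail. Since $\bar s$ is an invertible linear function of the noise gains, the numbers $1/\bar s_i$ are linearly independent over the field generated by $z$ and the arrow gains. For $k\in\cE\setminus\cS$ with $k^-\ne j$, comparing the coefficients of $1/\bar s_j$ in \eqref{eq:module} gives $\Gamma_{k^+j}=0$. Thus $\cS$ contains every edge whose head is an ancestor of $j$ and whose tail is not $j$.

The restriction on the tail can be dropped. Let $ji$ be an arrow whose head $i$ is an ancestor of $j$. The first arrow of a path from $i$ to $j$ lies in $\cS$ by what we just proved. Applying the same statement to that arrow gives $ji\in\cS$.

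Let $S$ be the set of tails of arrows in $\cS$. We have shown that $S$ is closed under taking parents and that $\cS$ contains all edges into $S$. Hence $P_{ke}=0$ for $e\in\cS$ and $k\notin\cS$, and \eqref{eq:module} gives $P_{ek}=P_{fk}$. So there is at most one exit, and there is one, say $p$, because every node leads to an observation edge. Every other head of an edge in $\cS$ has all its outgoing edges in $\cS$. It is therefore hidden and lies in $S$. So the set of heads is $S\cup\{p\}$, and it contains the children of all nodes in $S\setminus\{p\}$. It also contains both ends of an arrow, so $S\setminus\{p\}$ is nonempty. The graph is reducible, a contradiction.
\end{proof}

\begin{lemma}\label{lem:indep}
In a generic formal system on a reduced graph, the series $u_e$, $e\in\cE$, are pairwise independent.
\end{lemma}

\begin{proof}
Dependence is an equivalence relation on these series. Let $\cS$ be the set of edges in one class. For $e,f\in\cS$ write $u_f=\psi(u_e)$ and $\chi=(D\psi/\psi)(u_e)=1+O(\eps)$. A probe at $k\notin\cS$ gives
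\[
(R_{fk}-\chi R_{ek})\,h(u_k)=(\delta\psi/\psi)(u_e).
\]
If $k$ is an observation edge, the right side is zero. Otherwise take $h=t$ and $h=t^2$. If the bracket were nonzero, the ratio of the two equations would express $u_k$ as a Laurent series in $u_e$, contrary to their independence. So $R_{fk}=\chi R_{ek}$ in both cases, and the leading terms give $M_{fk}=M_{ek}$. By Lemma~\ref{lem:module}, $\cS$ has one element.
\end{proof}

\subsection{Recovering the Graph}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the theorem for formal systems, reading (iii) as $\Theta_e'=\Theta_e$. This suffices, since the moments and the total mass determine a compactly supported measure. Primes refer to the second system, and $F'=F$.

\medskip\noindent\emph{Step 1: matching the edges.}
Fix $k\in\cE$. The series $h$ for which $\delta=\delta_{k,h}$ kills all the $d_i'$ form a subspace $\mathcal H_k$ of finite codimension in $t\C[[t]]$. For such $h$, applying \eqref{eq:env} to both systems gives
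\begin{equation}\label{eq:match}
(\delta\Phi_k)(u_k)=\sum_{e\in\cE'}(\delta\Phi_e')(u_e').
\end{equation}
Since $D\,\delta\Phi_k=h$, the series $\delta\Phi_k$ ranges over an infinite-dimensional space. By Lemma~\ref{lem:abel}, $u_k$ is dependent on some $u_e'$. By Lemma~\ref{lem:indep}, different $k$ give different $e$. Thus $|\cE'|\ge|\cE|$.

Assume from now on that equality holds, and identify $\cE'$ with $\cE$ through this bijection. Then
\[
u_e'=\psi_e(u_e)\qquad(e\in\bE).
\]
For observation edges this holds with $\psi_e=t$, because $s_o'=\partial F/\partial z_o=s_o$. Put $\chi_e=D\psi_e/\psi_e$, a series with constant term one. In identities between elements of $\F$ it is evaluated at $u_e$.

\medskip\noindent\emph{Step 2: matching the responses.}
By \eqref{eq:match} and Lemma~\ref{lem:abel}, each $\delta\Phi_e'$ with $e\ne k$ lies in a fixed finite-dimensional space. It depends linearly on $h$. After shrinking $\mathcal H_k$ by a further finite codimension, all these series vanish. For nonzero $h\in\mathcal H_k$, the derivation $\delta_{k,h}$ is then a probe at $k$ of both systems. Applying $D$ to \eqref{eq:match} shows that the two profiles are related by $h=\chi_k\cdot(h'\circ\psi_k)$. We call these derivations, and the probes at the observation edges, \emph{common probes}.

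Apply a common probe at $k$ to $u_e'=\psi_e(u_e)$, where $e\ne k$. This gives
\[
\big(R_{ek}'/\chi_k-\chi_eR_{ek}\big)\,h(u_k)=(\delta\psi_e/\psi_e)(u_e).
\]
If $e$ or $k$ is an observation edge, the right side is zero. Otherwise take two linearly independent profiles. If the bracket were nonzero, the ratio of the two equations would contradict the independence of $u_e$ and $u_k$. Hence
\begin{equation}\label{eq:RR}
R_{ek}'=\chi_e\chi_kR_{ek},\qquad \delta\psi_e=0\qquad(e\ne k).
\end{equation}
The leading terms give $M_{ek}'=M_{ek}$.

Now let $e,f,k\in\bE$ be distinct. Apply a common probe at $k$ to $R_{ef}'=\chi_e\chi_fR_{ef}$, use \eqref{eq:resp}, and divide by $h(u_k)$. The series $h$ and $h'$ vanish to the same order $r$, so $Dh/h$ and $Dh'/h'$ both have constant term $r$. By \eqref{eq:RR}, differentiating $\chi_e$ contributes $(D\chi_e)\chi_fR_{ek}R_{ef}$, which is $O(\eps^{-1})$. The same holds for $\chi_f$. Therefore
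\[
rR_{ek}'R_{fk}'+R_{efk}'=rR_{ek}R_{fk}+R_{efk}+O(\eps^{-1}).
\]
By \eqref{eq:third}, the two systems have the same value of
\begin{equation}\label{eq:QQ}
\sum_{\mathrm{cyc}}Q_{ek}Q_{fk}=Q_{ek}Q_{fk}+Q_{ef}(Q_{ek}-Q_{fk}).
\end{equation}

Join distinct $e,f\in\bE$ if $Q_{ef}'\ne Q_{ef}$. An observation edge $f$ is never joined, since for it $Q_{ef}=M_{ef}$ in both systems. Let $\cS\subseteq\cE$ be a connected component of this relation, and let $k\notin\cS$. For joined $e,f\in\cS$, comparing \eqref{eq:QQ} in the two systems gives
\[
(Q_{ef}'-Q_{ef})(Q_{ek}-Q_{fk})=0.
\]
So $\cS$ is a module of $Q$, and it has one element by Lemma~\ref{lem:module}. We conclude that
\begin{equation}\label{eq:PP}
P_{ef}'=P_{ef}\qquad\text{for all distinct }e,f\in\bE.
\end{equation}

\medskip\noindent\emph{Step 3: the graph.}
In either system, $f$ is a noise edge exactly when $P_{ef}=0$ for all $e\ne f$. Indeed, if $f^-\in V$, the entries $P_{0i,f}$ form a column of the invertible matrix $\omega$. So noise edges correspond to noise edges, and we use them to identify $V'$ with $V$.

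By \eqref{eq:PP}, the column of $\omega'$ at the tail of $f$ in $G'$ equals the column of $\omega$ at its tail in $G$. Every node is a tail in both graphs, and the columns of an invertible matrix are distinct. Hence there is a permutation $\pi$ of $V$ that maps tails in $G$ to tails in $G'$, with
\[
\omega'_{i,\pi j}=\omega_{ij},\qquad W'_{\pi j,i}=W_{ji}.
\]

Suppose an arrow $e=ji$ of $G$ has a head $i'\ne i$ in $G'$. By \eqref{eq:PP}, the rows $i$ and $i'$ of $\omega$ agree at the tail of every edge other than $e$. The rows are distinct, so $e$ is the only edge of $\bE$ leaving $j$, and they differ only in column $j$. Multiplying by $W$ shows that $(\one_{i'}-\one_i)^\top$ is a multiple of row $j$ of $W$. That row is supported on $\{j,i\}$, so $i'=j$. As $G'$ has no self-loops, $\pi j\ne j$.

It therefore suffices to show that $\pi$ is the identity. Suppose $\pi j\ne j$. Then $W'_{\pi j,j}=W_{jj}\ne0$, so $G'$ has an arrow from $\pi j$ to $j$. In $G$ this arrow has tail $j$, so its head there is not $j$. By the previous paragraph it is the only edge leaving $j$. Its head in $G$ is $\pi j$, since $W_{j,\pi j}=W'_{\pi j,\pi j}\ne0$. Thus every node moved by $\pi$ is hidden, and its only child is also moved. Such a node has no path to $O$, a contradiction. So the matching of edges is an isomorphism, and $W'=W$.

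Multiplying each $X_i$ by $\sqrt{\lambda_i}$ replaces $\Theta_e(t)$ by $\Theta_e(t\lambda_{e^+}/\lambda_{e^-})$, where $\lambda_0=1$. It replaces $(s_i,g_i)$ by $(\lambda_is_i,g_i/\lambda_i)$, and it preserves the potential if $\lambda_i=1$ on $O$. Rescale the second system with $\lambda_i=\bar s_i/\bar s_i'$. Then $W'=W$ gives $\bar g'=\bar g$ and $a'=a$. The noise gains agree as well, since they are the entries of $(I-a)^\top\bar s$. This proves (i).

Steps 1 and 2 apply to the rescaled system, with the same matching, and now $\psi_e=t+O(t^2)$. In particular, $\psi_e=t$ whenever $\chi_e$ is constant.

\medskip\noindent\emph{Step 4: the series $s$ and $g$.}
Call a node \emph{branching} if it is observed or has at least two children. We claim that
\begin{equation}\label{eq:sg}
s_j'=s_j\ \text{ if $j$ is branching},\qquad g_i'=g_i\ \text{ if $i$ has a parent}.
\end{equation}
We already know that $s'_j=s_j$ for observed $j$. Take an arrow $ji$ and put $\rho_e=u_e'/u_e$, a series in $u_e$ with constant term one. Then $g_i'/g_i=\rho_{0i}$ and $s_j'/s_j=\rho_{ji}/\rho_{0i}$.

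If $j$ is observed, then $\rho_{ji}=\rho_{0i}$. By Lemma~\ref{lem:indep} both equal one.

If $j$ has a second child $p$, then $\rho_{ji}/\rho_{0i}=\rho_{jp}/\rho_{0p}$. A common probe at any edge other than these four gives
\[
(\chi_{ji}-\chi_{jp})\,\delta\log s_j+(\chi_{ji}-\chi_{0i})\,\delta\log g_i-(\chi_{jp}-\chi_{0p})\,\delta\log g_p=0.
\]
Lemma~\ref{lem:free}, with $V_1=\{j\}$ and $V_2=\{i,p\}$, gives $\chi_{ji}=\chi_{0i}$. By Lemma~\ref{lem:indep} both are constant, so $\rho_{ji}=\rho_{0i}=1$.

If $j$ is hidden and $i$ is its only child, then $\Theta_j(u_j)=\Theta_{ji}(u_{ji})$. Hence $g_j/g_i=u_j/u_{ji}$ is a series in $u_{ji}$, and so is $g_j'/g_i'$. The gradients
\[
\nabla\log g_j-\nabla\log g_i\qquad\text{and}\qquad\chi_{0j}\nabla\log g_j-\chi_{0i}\nabla\log g_i
\]
are therefore parallel. Since $g_j=u_{0j}$ and $g_i=u_{0i}$ are independent, we get $\chi_{0j}=\chi_{0i}$, and both are constant. This proves \eqref{eq:sg}.

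\medskip\noindent\emph{Step 5: the flows and the spectra.}
We show that $\theta_e'=\theta_e$ for every edge $e$ into a node $i$ that has a parent, by induction on the distance from $i$ to $O$. First, $\theta_i'=\Psi(u_i)$ for a series $\Psi$ killed by all common probes. If $i$ is branching, this holds with $\Psi=\Theta_i'$, by \eqref{eq:sg}. Otherwise $i$ has a single outgoing edge, whose flows agree by induction, and it holds with $\Psi=\Theta_i$.

Put $\Psi_e=\Theta_e'\circ\psi_e$. Conservation at $i$ in the two systems reads
\[
\sum_{e^+=i}\Theta_e(u_e)=\Theta_i(u_i),\qquad\sum_{e^+=i}\Psi_e(u_e)=\Psi(u_i).
\]
Apply to both equations a common probe at an edge that does not enter $i$, and eliminate $\delta\log u_i$. With $\lambda=(D\Psi/D\Theta_i)(u_i)$, we obtain
\[
\sum_{e^+=i}\big((D\Psi_e)(u_e)-\lambda\,(D\Theta_e)(u_e)\big)\,\delta\log u_e=0.
\]
Use Lemma~\ref{lem:free}, with $V_1$ the parents of $i$ and $V_2=\{i\}$. It shows that the bracket of each arrow vanishes, and that the brackets sum to zero. Hence $\lambda=(D\Psi_e/D\Theta_e)(u_e)$ for every edge into $i$. There are at least two such edges, so $\lambda$ is constant by Lemma~\ref{lem:indep}, and $\lambda=1$ by (i). Thus $\Psi_e=\Theta_e$, which completes the induction.

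The flows now agree on all arrows and observation edges. By \eqref{eq:net} they agree on all nodes and noise edges too. Since
\[
s_ig_i=\theta_i(1-\theta_i/d_i),\qquad s_i'g_i'=\theta_i(1-\theta_i/d_i'),
\]
statement (ii) follows from \eqref{eq:sg}.

In a reduced graph, every node without parents is branching. So by \eqref{eq:sg} at least one of $s_i'=s_i$ and $g_i'=g_i$ holds at every node, and both hold when $d_i'=d_i$. If the ratios agree at the nodes of $e$, then $u_e'=u_e$ and $\theta_e'=\theta_e$. Hence $\Theta_e'=\Theta_e$, which is (iii).
\end{proof}

\section{Finite-sample Graph Estimator}\label{sec:finite}

We now observe $T$ independent samples of $(X_o)_{o\in O}$ from one draw of the matrices. Split them into $K$ groups of size $\lfloor T/K\rfloor$, with sample covariances $C_1,\dots,C_K$. Following the cycle estimators of \citet{kv}, we replace the factors $\Sigma$ in \eqref{eq:Fn} by independent estimates:
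\begin{equation}\label{eq:Fhat}
\widehat F(z)=\sum_{r=1}^K\frac{(-1)^{r-1}}{rn}\Tr(ZC_1ZC_2\cdots ZC_r).
\end{equation}
Here $Z$ is restricted to the observed blocks. No matrix is inverted, and there is no ridge parameter to tune.

A \emph{trace condition} is a polynomial $q$ in the coefficients of the potential. Given a finite set $\mathcal Q$ of trace conditions, the \emph{signature} of a graph $G$ is the set of $q\in\mathcal Q$ that vanish for every formal system on $G$ with the given observed ratios. Algorithm~\ref{alg} tests the conditions and looks up the signature.

\begin{algorithm}[t]
\caption{Recovering the causal graph from trace conditions}\label{alg}
\KwIn{Samples of the observed variables, a bound $\nu$ on the number of nodes, and $K,\mathcal Q$ from Theorem~\ref{thm:finite}}
\KwOut{A reduced graph, or ``inconclusive''}
Compute $\widehat F$ by \eqref{eq:Fhat}\;
$\widehat{\mathcal Q}\gets\{q\in\mathcal Q:\ |q(\widehat F)|\le n^{-1/4}\}$\;
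\eIf{a reduced graph with at most $\nu$ nodes has signature $\widehat{\mathcal Q}$}{return that graph\;}{return ``inconclusive''\;}
\end{algorithm}

\subsection{Theoretical Properties of the Estimator}

\begin{theorem}\label{thm:finite}
Fix the observed nodes, their ratios, and $\nu$. There are $K\ge2$ and a finite set $\mathcal Q$ of trace conditions, involving only coefficients of degree at most $K$, for which non-isomorphic reduced graphs with at most $\nu$ nodes have different signatures. For each such graph $G$ there is also a nonzero polynomial $\Delta_G$ in the hidden ratios and the moments $m_{e,r}$, $r\le K$, with the following property. For every system on $G$ with $\Delta_G\ne0$, and for
\[
T\ge n^{1-1/K},
\]
Algorithm~\ref{alg} returns $G$ with probability tending to one as $n\to\infty$. Moreover, the gain of every arrow between observed nodes is estimated consistently by a rational function of the coefficients of $\widehat F$.
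\end{theorem}

We first bound the sampling error.

\begin{lemma}\label{lem:var}
If $T\ge n^{1-1/K}$, then every coefficient of $\widehat F-F_n$ of degree at most $K$ is $O(n^{-1/2})$ in $L^2$.
\end{lemma}

\begin{proof}
Condition on the matrices, let $b=\lfloor T/K\rfloor$, and expand each $C_l$ around its mean in \eqref{eq:Fhat}. The terms without fluctuations give the coefficients of $F_n$. A term with $p\ge1$ fluctuating factors has second moment a constant multiple of
\[
n^{-2}b^{-p}\,\E\Big(\Tr\prod_{l=1}^pB_l(x_lx_l^\top-I)\Big)^2,
\]
where the $x_l$ are independent standard Gaussian vectors and the $B_l$ have bounded norm. By Wick's formula the expectation is a sum of $2^p$ products of traces. Every pairing joins the two copies of the product, so each trace contains at least two of the $2p$ factors $B_l$ or $B_l^\top$. There are thus at most $p$ traces, each of size $O(n)$. The second moment is $O(n^{-2}(n/T)^p)$, which is $O(1/n)$ because $p\le K$.
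\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\Bbbk$ be the field generated by the observed ratios. For a reduced graph $G$, the coefficients $f_\alpha$ of the potential are rational functions over $\Bbbk$ of the hidden ratios and the moments. Let $I_G$ be the ideal of polynomial relations over $\Bbbk$ among these functions.

Suppose $I_G=I_{G'}$. For each graph, give the parameters complex values that are algebraically independent over $\Bbbk$. The map $f_\alpha'\mapsto f_\alpha$ defines an isomorphism over $\Bbbk$ between two countable subfields of $\C$, which extends to an automorphism of $\C$. Applying it to the parameters of $G'$ gives a generic formal system on $G'$ with the same potential as the system on $G$. By the formal version of Theorem~\ref{thm:main}, the graphs are isomorphic.

There are finitely many graphs with at most $\nu$ nodes. For each pair of non-isomorphic reduced ones, put into $\mathcal Q$ a polynomial that lies in exactly one of the two ideals. The signatures are then distinct.

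Next let $e$ be an arrow of $G$ between observed nodes, and keep the generic parameter values. An automorphism of $\C$ that fixes the field $\Bbbk(f)$ generated by all the $f_\alpha$ maps the system to another one on $G$ with the same potential. By Theorem~\ref{thm:main}(i), it fixes $a_e$. The elements fixed by all such automorphisms are exactly those of $\Bbbk(f)$. So $a_e=p_e(f)/q_e(f)$ for polynomials $p_e,q_e$ over $\Bbbk$ with $q_e\notin I_G$. By genericity, this is an identity between rational functions of the parameters.

Choose $K\ge2$ so that all the polynomials selected so far involve only coefficients of degree at most $K$. Let $\Delta_G$ be the product of the numerators of the rational functions $q_e(f)$ and $q(f)$, for $q\in\mathcal Q\setminus I_G$.

Now take a system on $G$ with $\Delta_G\ne0$. By Proposition~\ref{prop:limit} and Lemma~\ref{lem:var}, the coefficients of $\widehat F$ are within $O_P(n^{-1/2})$ of those of $F^{(n)}$, which converge in probability to those of $F$. For $q\in\mathcal Q\cap I_G$ we have $q(F^{(n)})=0$, so $q(\widehat F)=O_P(n^{-1/2})$. For $q\in\mathcal Q\setminus I_G$, the value $q(\widehat F)$ converges to $q(F)\ne0$. Thus $\widehat{\mathcal Q}$ is the signature of $G$ with probability tending to one. Likewise $p_e(\widehat F)/q_e(\widehat F)\to a_e$.
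\end{proof}

\begin{remark}
The same proof applies if the hidden ratios are prescribed, for instance if all variables have dimension $n$. For rational ratios, $K$ and $\mathcal Q$ can be computed by elimination, increasing $K$ until the signatures differ. The proof gives no explicit bound on $K$, and we do not claim that this computation is efficient.
\end{remark}

\section{Examples}\label{sec:ex}

Let $X$ and $Y$ be the only observed variables, and write $\circ$ for a hidden one. The graphs
\[
X\to Y,\qquad X\leftarrow Y,\qquad X\rightleftarrows Y,\qquad X\leftarrow\circ\to Y,\qquad X\to\circ\to Y,\qquad X\to\circ\to\circ\to Y
\]
are reduced, and so is any union of them. Theorems~\ref{thm:main} and~\ref{thm:finite} separate all of these. For the third graph the system is
\[
Y=AX+E_Y,\qquad X=\tilde AY+E_X .
\]
The two hypotheses of the trace method then hold at once, and there is no instrument. For generic spectra the covariance still determines the singular value distributions of $A$ and $\tilde A$, and both noise spectra.

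A hidden mediator can be seen by a direct computation. Let all dimensions be $n$, let $\tau$ be the limiting normalized trace, and put $x_r=\tau(\Sigma_{XX}^r)$. Suppose $Y=AX+E$, with $\Sigma_{XX}$ rotated independently of $A$ and of the noise covariance $N$. Write $a=\tau(A^\top A)$ and $v=\tau((A^\top A)^2)-a^2$. Asymptotic freeness gives
\begin{align*}
\tau(\Sigma_{YY})&=ax_1+\tau(N),&
\tau(\Sigma_{XY}\Sigma_{YY}\Sigma_{YX})&=a^2x_3+vx_1x_2+x_2\,\tau(AA^\top N),\\
\tau(\Sigma_{XY}\Sigma_{YX})&=ax_2,&
\tau\big((\Sigma_{XY}\Sigma_{YX})^2\big)&=a^2x_4+vx_2^2.
\end{align*}
So observed traces of degree at most four determine $\tau(AA^\top N)-a\,\tau(N)$. For a direct arrow this quantity is zero. With a mediator we have $A=A_2A_1$ and $N=A_2N_\circ A_2^\top+N_Y$, and it equals
\[
\tau(A_1^\top A_1)\,\tau(N_\circ)\,\Big(\tau\big((A_2^\top A_2)^2\big)-\tau(A_2^\top A_2)^2\Big).
\]
This is positive unless $A_2$ is asymptotically a multiple of an isometry. The second stage shapes both the signal and the mediator's noise, and their alignment reveals it.

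Two further examples show that the hypotheses of Theorem~\ref{thm:main} are needed. First, some spectra must be excluded. If $X$ and the noise are isotropic and $A$ is a multiple of a Haar orthogonal matrix, then the backward model has the same form. Second, a competitor must be limited in size or be generic itself. If $N_Y\succeq2\lambda I$ with $\lambda>0$, then $X\to Y$ is reproduced by the chain
\[
X_\circ=U^\top AX+E_\circ,\qquad Y=UX_\circ+E_Y',
\]
where $U$ is Haar orthogonal and the noise covariances are $\lambda I$ and $N_Y-\lambda I$.

\section{Conclusion}

Independent orientation of mechanisms identifies far more than the direction of one arrow. For generic spectra, the ridge potential of the observed covariance determines every reduced causal graph, with its feedback loops, hidden confounders and hidden mediators. A sample of sublinear size suffices to find the graph. The result is asymptotic, and it requires all variables to have comparable dimensions. It does not decide whether a given family of spectra is exceptional, and it does not cover selection bias. The next step toward a practical method is to find explicit trace conditions of low degree for small graphs.

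\begin{thebibliography}{15}

\bibitem[Adams et~al.(2021)]{adams}
Adams, J., Hansen, N.~R., and Zhang, K.
Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Am\'endola et~al.(2020)]{amendola}
Am\'endola, C., Dettling, P., Drton, M., Onori, F., and Wu, J.
Structure learning for cyclic linear causal models.
In \emph{Uncertainty in Artificial Intelligence}, 2020.

\bibitem[Benaych-Georges(2009)]{bg}
Benaych-Georges, F.
Rectangular random matrices, related convolution.
\emph{Probability Theory and Related Fields}, 144:471--515, 2009.

\bibitem[Gabri\'e et~al.(2018)]{gabrie}
Gabri\'e, M., Manoel, A., Luneau, C., Barbier, J., Macris, N., Krzakala, F., and Zdeborov\'a, L.
Entropy and mutual information in models of deep neural networks.
In \emph{Advances in Neural Information Processing Systems}, 2018.

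\bibitem[Gallai(1967)]{gallai}
Gallai, T.
Transitiv orientierbare Graphen.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 18:25--66, 1967.

\bibitem[Hoyer et~al.(2008)]{hoyer}
Hoyer, P.~O., Shimizu, S., Kerminen, A.~J., and Palviainen, M.
Estimation of causal effects using linear non-Gaussian causal models with hidden variables.
\emph{International Journal of Approximate Reasoning}, 49:362--378, 2008.

\bibitem[Jambulapati et~al.(2023)]{jambulapati}
Jambulapati, A., Hasson, H., Park, Y., and Wang, Y.
Testing causality for high dimensional data.
arXiv:2303.07774, 2023.

\bibitem[Janzing et~al.(2010)]{janzing}
Janzing, D., Hoyer, P.~O., and Sch\"olkopf, B.
Telling cause from effect based on high-dimensional observations.
In \emph{International Conference on Machine Learning}, 2010.

\bibitem[Janzing and Sch\"olkopf(2018)]{js}
Janzing, D. and Sch\"olkopf, B.
Detecting confounding in multivariate linear models via spectral analysis.
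\emph{Journal of Causal Inference}, 6(1), 2018.

\bibitem[Kong and Valiant(2017)]{kv}
Kong, W. and Valiant, G.
Spectrum estimation from samples.
\emph{Annals of Statistics}, 45:2218--2247, 2017.

\bibitem[Lacerda et~al.(2008)]{lacerda}
Lacerda, G., Spirtes, P., Ramsey, J., and Hoyer, P.~O.
Discovering cyclic causal models by independent components analysis.
In \emph{Uncertainty in Artificial Intelligence}, 2008.

\bibitem[Pastur and Vasilchuk(2000)]{pv}
Pastur, L. and Vasilchuk, V.
On the law of addition of random matrices.
\emph{Communications in Mathematical Physics}, 214:249--286, 2000.

\bibitem[Pereira and Pirio(2015)]{pp}
Pereira, J.~V. and Pirio, L.
\emph{An Invitation to Web Geometry}.
Springer, 2015.

\bibitem[Vershynin(2018)]{hdp}
Vershynin, R.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Zscheischler et~al.(2011)]{zsch}
Zscheischler, J., Janzing, D., and Zhang, K.
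Testing whether linear equations are causal: A free probability theory approach.
In \emph{Uncertainty in Artificial Intelligence}, 2011.

\end{thebibliography}

\end{document}
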